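# How Many Triangles Fit inside Communities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangle based community detection assumes that a network with many triangles has dense communities that contain them. We study how far this holds for an arbitrary graph of transitivity (global clustering coefficient) $\tau$. The best previous guarantee places a share $\Omega(\tau^4)$ of the triangles inside disjoint dense communities of radius two.

We raise the share to $\Omega(\tau^{7/3+1/r})$, using communities of radius $O(r)$ and triangle density $(\tau/2)^{O(r)}$. Logarithmic radius gives $\Omega(\tau^{7/3})$. We also prove that no guarantee above $O(\tau^2)$ is possible, whatever function of $\tau$ bounds the radius or the density.

If communities may share vertices but not edges, we determine the answer: the worst-case share is $\Theta(\tau)$, and radius two and polynomial density suffice. Overlap therefore improves the worst case by a factor $\Omega(1/\tau)$. Finally, a randomized algorithm finds disjoint communities of radius two with expected share $\Omega(\tau^3)$, in expected time linear in the number of vertices. The exact exponent for disjoint communities, between $2$ and $7/3$, remains open.

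## 1. Introduction

In a social network, two friends of the same person are often friends. The transitivity $\tau$ of a graph measures this tendency: it is the fraction of paths of length two that are closed by a third edge. A large transitivity is commonly read as evidence of communities.

Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey [1] built a metric on this reading. Their *Weighted Community Clustering* ($WCC$) rewards a vertex for closing its triangles inside its own community. They work with partitions, and they name overlapping communities as the next problem. Two questions underlie this program. How many triangles can always be placed inside dense communities? And how much is lost by forbidding overlap?

Our first contribution is a lower bound for disjoint communities, valid for every degree distribution. We bring the exponent of $\tau$ in the guaranteed share from $4$ down to $7/3$, at the price of a larger radius and a smaller density (Theorem 1). The method grows a community along a strip of triangles and chooses at every second step on which side to continue.

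Our second contribution settles the share for communities that overlap in vertices only. A share linear in $\tau$ is always available (Theorem 2), and it is optimal. The graphs that prove optimality also limit disjoint communities of bounded size to a share $O(\tau^2)$, and limit every partition to $WCC=O(\tau^2)$ (Theorem 3).

Finally, we give an algorithm that never lists a triangle. It guarantees each vertex an expected $WCC$ that is cubic in a local clustering parameter (Theorem 4).

Section 2 reviews earlier work. Section 3 formalizes the problem and states the lower bounds, and Section 4 compares disjoint and overlapping communities. Section 5 treats $WCC$, and Section 6 lists what remains open. The proofs are in the appendix.

## 2. Related Work

Earlier work falls into two groups. The first derives communities from triangles. The closest result is by Gupta, Roughgarden and Seshadhri [2, Theorem 13]. They prove that a graph of transitivity $\tau$ has disjoint sets of radius two and triangle density $\Omega(\tau^4)$ that contain a share $\Omega(\tau^4)$ of its triangles. Spectral and covering versions followed [3, 4], with polynomial bounds that were not optimized.

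We take two ideas from [2]. One is to alternate between deleting weak edges and extracting a community. The other is to bound the number of triangles between a vertex and a set by the square of its number of neighbors there.

A related lemma comes from sparse matrix multiplication [5]. If a tripartite graph of maximum degree $d$ has $\varepsilon d^2n$ triangles, then some $O(d)$ vertices span $\Omega(\varepsilon^4d^3)$ of them. For homogeneous graphs this already corresponds to a share $\tau^3$. Theorem 4 reaches that exponent for arbitrary degrees, by an edge version of random pivoting [6]. We know of no published bound with an exponent below $3$, and of no published obstruction to the exponent $1$.

The second group argues for overlap. Ahn, Bagrow and Lehmann [7] partition the edges of a network instead of its vertices, and we use their notion of overlap. An overlapping variant of $WCC$ is proposed in [8]. Alon et al. [9] construct graphs in which every partition breaks almost all maximal cliques. These works do not relate the benefit of overlap to the transitivity.

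## 3. Communities Forced by Triangles

### 3.1 Problem Formalization

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and $T>0$ triangles. Its transitivity is

$$\tau=\frac{3T}{W},\qquad W=\sum_{x\in V}\binom{\deg x}{2}.$$

A *community* is a connected subgraph $C$. We write $|C|$ for its number of vertices and $t(C)$ for its number of triangles. Its *density* is $t(C)/|C|^3$, and its *radius* is measured inside $C$.

A family of communities is *disjoint* if no two have a common vertex, and *edge-disjoint* if no two have a common edge. Two cliques that meet in one vertex are the basic example of the second kind. In both cases the *share* of the family is

$$\frac1T\sum_C t(C).$$

Some restriction on the communities is needed, since the connected components of $G$ have share $1$. We bound the radius and the density by functions of $\tau$ alone.

The share is closely tied to $WCC$. Let $t(x,S)$ count the triangles that $x$ closes with two vertices of $S$. Let $vt(x,S)$ count the vertices of $S$ that lie with $x$ in a triangle of $G$. For $x\in S$, the metric of [1] is

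$$WCC(x,S)=\frac{t(x,S)}{t(x,V)}\cdot\frac{vt(x,V)}{|S|-1+vt(x,V\setminus S)},\tag{1}$$

with value $0$ if $t(x,V)=0$. The $WCC$ of a partition is the average of (1) over the vertices. The share of the partition is the average of the left factor, with weights $t(x,V)$.

### 3.2 Disjoint Communities

**Theorem 1.** *There are absolute constants $c,c'>0$ with the following property. For every integer $r\ge1$, every graph of transitivity $\tau>0$ has a disjoint family of communities such that:*

*(i) each community has radius at most $4r+1$ and density at least $(\tau/2)^{c'r}$;*

*(ii) the share of the family is at least $c\,\tau^{7/3+1/r}$.*

*For $r=\lceil\log_2(2/\tau)\rceil$, the share is $\Omega(\tau^{7/3})$.*

The proof is constructive. It keeps a set of edges between two vertex sets and looks at the vertices that complete these edges to triangles. If those vertices spend enough of their own triangles there, we have a community. Otherwise the triangles are spread thinly, which makes their other sides numerous, and we move to one of those sides. Two well chosen moves increase a quantity that cannot exceed $1$, so the process must stop.

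### 3.3 Overlapping Communities

**Theorem 2.** *There is an absolute constant $c'$ such that every graph of transitivity $\tau>0$ has an edge-disjoint family of communities of radius at most $2$ and density at least $(\tau/2)^{c'}$, with share at least $\tau/3456$.*

Each of these communities has a core that meets all its edges. The cores are pairwise disjoint.

### 3.4 Properties

The requirements listed in [1] have natural counterparts for our communities, and a simple trimming enforces them. Take a community with $h$ vertices and density $\rho$. Repeatedly delete an edge that lies in fewer than $\rho h$ of its remaining triangles. At most $\rho h^3/2$ triangles disappear, so the share is at most halved. Keep the components that still contain an edge. They may have a larger radius, but they have the following properties.

**Property 1: Internal Structure.** Every edge lies in at least $\rho h$ triangles of its component.

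**Property 2: Linear Community Cohesion.** Every vertex is therefore adjacent to more than a fraction $\rho$ of its component.

**Property 3: Bridges.** There are none, because every edge lies in a triangle.

**Property 4: Cut Vertices.** In the edge-disjoint setting, we can split each component into its 2-connected blocks without losing a triangle. We do not claim this property for disjoint families.

## 4. Comparison of Disjoint and Overlapping Communities

The following graphs limit what any method can achieve. They are finite quotients of a Bruhat–Tits building.

**Theorem 3.** *For every prime power $q$ and every integer $K\ge q^4$, there is a graph of degree $2(q^2+q+1)$ and transitivity $\frac1{2q+1}\le\tau\le\frac1{2q}$ in which:*

*(i) every disjoint family of communities with at most $K$ vertices each has share at most $81\tau^2$;*

*(ii) every edge-disjoint family of such communities has share at most $6\tau$;*

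*(iii) every partition, with parts of any size, has $WCC$ at most $81\tau^2$.*

The degree and the transitivity do not depend on $K$. At fixed degree, an upper bound on the radius bounds the size of a community, and so does a positive lower bound on the density. Hence (i) and (ii) apply under either restriction, however weak it is as a function of $\tau$.

Table 1 collects the bounds. On the graphs of Theorem 3, the family of Theorem 2 holds $\Omega(1/\tau)$ times as many triangles as any disjoint family of communities with at most $K$ vertices.

| Family | Radius | Density | Guaranteed share | Worst-case upper bound |
|---|---|---|---|---|
| Disjoint [2] | $2$ | $\Omega(\tau^4)$ | $\Omega(\tau^4)$ | $O(\tau^2)$ |
| Disjoint, Theorem 4 | $2$ | $\Omega(\tau^4)$ | $\Omega(\tau^3)$ | $O(\tau^2)$ |
| Disjoint, Theorem 1 | $4r+1$ | $(\tau/2)^{O(r)}$ | $\Omega(\tau^{7/3+1/r})$ | $O(\tau^2)$ |
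| Edge-disjoint, Theorem 2 | $2$ | $(\tau/2)^{O(1)}$ | $\Omega(\tau)$ | $O(\tau)$ |

*Table 1: Share of the triangles that lies inside communities.*

The same arguments bound the overlap needed to cover almost all triangles.

**Corollary 1.** *In every graph of transitivity $\tau>0$, at least $99\%$ of the triangles can be covered in each of two ways:*

*(i) by communities of radius $R=O(\log(2/\tau))$ and density $(\tau/2)^{O(R)}$, with each vertex in $O(\tau^{-7/3})$ of them;*

*(ii) by communities of radius at most $2$ and density $(\tau/2)^{O(1)}$, with each edge in $O(1/\tau)$ of them.*

*In the graphs of Theorem 3, a cover of $99\%$ of the triangles by communities with at most $K$ vertices uses the average vertex $\Omega(\tau^{-2})$ times and the average edge $\Omega(1/\tau)$ times.*

## 5. A Guarantee for WCC

The communities of Theorem 1 can be much larger than the degrees of their members, which the right factor of (1) penalizes. The following algorithm produces small communities and has no parameters.

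1. Each edge $uv$ draws an independent uniform rank in $[0,1]$. It is *active* if its rank is at most $\max(\deg u,\deg v)^{-2}$.
2. An edge $uv$ *reaches* the neighbors of $u$ and the neighbors of $v$. Each vertex picks the active edge of least rank that reaches it, if there is one.
3. If both ends of an edge pick it, then all vertices that pick it form a community. The remaining vertices are singletons.

Let $s(x)$ be the least $s\ge\deg x$ such that at least half of the triangles at $x$ have all three degrees at most $s$.

**Theorem 4.** *The algorithm returns a partition into communities of radius at most $2$.*

*(i) Its expected running time is $O(n)$, if reading a degree, reading the $i$-th neighbor, and drawing a uniform or geometric variable each take constant time.*

*(ii) Its communities of density at least $10^{-7}\tau^4$ have expected share $\Omega(\tau^3)$.*

*(iii) If $x$ lies in a triangle and $S$ is its community, then*

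$$\mathbb E\,WCC(x,S)\ge\frac1{900}\left(\frac{t(x,V)}{s(x)\deg x}\right)^3.$$

*In particular, a regular graph has a partition with $WCC=\Omega(\tau^3)$.*

## 6. Conclusions and Future Work

Transitivity forces overlapping communities at a linear rate, and this rate is optimal. For disjoint communities the worst-case rate is at best quadratic. The passage to overlapping communities proposed in [1] thus changes the order of magnitude of what can be guaranteed.

We have not determined the exponent for disjoint communities. It lies between $2$ and $7/3$, and we expect it to be $2$. We also do not know whether $7/3$ can be reached with radius two, and we have not optimized the densities. The exact exponent for $WCC$ on regular graph families is a separate question, since $WCC$ also restricts the size of a community. Theorems 3 and 4 place it between $2$ and $3$.

## References

[1] A. Prat-Pérez, D. Dominguez-Sal, J. M. Brunat, and J.-L. Larriba-Pey. Shaping communities out of triangles. *CIKM*, 2012. arXiv:1207.6269.

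[2] R. Gupta, T. Roughgarden, and C. Seshadhri. Decompositions of triangle-dense graphs. *SIAM J. Comput.* 45, 2016. Numbering as in arXiv:1309.7440.

[3] S. Basu, S. K. Bera, and C. Seshadhri. Spectral triadic decompositions of real-world networks. arXiv:2211.06352.

[4] S. Basu, D. Paul-Pena, K. Qian, C. Seshadhri, E. W. Huang, and K. Subbian. Covering a graph with dense subgraph families, via triangle-rich sets. arXiv:2407.16850.

[5] C. Gupta, J. Hirvonen, J. H. Korhonen, J. Studený, and J. Suomela. Sparse matrix multiplication in the low-bandwidth model. *SPAA*, 2022.

[6] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55, 2008.

[7] Y.-Y. Ahn, J. P. Bagrow, and S. Lehmann. Link communities reveal multiscale complexity in networks. *Nature* 466, 2010.

[8] Y. Cohen, D. Hendler, and A. Rubin. Node-centric detection of overlapping communities in social networks. arXiv:1607.01683.

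[9] N. Alon, S. Basu, S. Jain, H. Kaplan, J. Łącki, and B. D. Sullivan. Aggregating maximal cliques in real-world graphs. arXiv:2512.03960.

[10] K. S. Brown. *Buildings*. Springer, 1989.

[11] D. I. Cartwright and W. Młotkowski. Harmonic analysis for groups acting on triangle buildings. *J. Austral. Math. Soc. Ser. A* 56, 1994.

[12] D. I. Cartwright, A. M. Mantero, T. Steger, and A. Zappa. Groups acting simply transitively on the vertices of a building of type $\tilde A_2$, I. *Geom. Dedicata* 47, 1993.

# Appendix

## A. Cleaning and Extraction

We prove Theorems 1 and 2 in a slightly more general form. Let $\mathcal T_0$ be any set of triangles of $G$ with $|\mathcal T_0|\ge\tau W/3$, where $0<\tau\le1$. Shares are measured relative to $\mathcal T_0$. Put

$$\varepsilon=\frac{\tau}{288},\qquad Q=\sum_{x:\ \deg x\ge2}(\deg x)^2\le4W\le\frac{12|\mathcal T_0|}{\tau}.\tag{2}$$

We maintain a shrinking set $\mathcal T\subseteq\mathcal T_0$. In Appendices A–C, the following notation refers to the current $\mathcal T$:

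- $t(xy)$ is the number of triangles that contain $x$ and $y$.
- $N(x)=\{y\ne x:t(xy)>0\}$ and $d(x)=|N(x)|$.
- $w(x)=\sum_{y\in N(x)}t(xy)$, which is twice the number of triangles at $x$.
- $w(S)=\sum_{x\in S}w(x)$.

Vertices with $w(x)=0$ are ignored. At most $w(S)/2$ triangles of $\mathcal T$ meet a set $S$.

Call $\mathcal T$ *clean* if

$$t(xy)\ge\sqrt{\varepsilon\,w(x)}\qquad\text{for all }x\text{ and all }y\in N(x).\tag{3}$$

While some pair violates (3), we delete all triangles that contain it. When $\mathcal T$ is clean and nonempty, we perform an *extraction*, which outputs a community and deletes further triangles. We repeat until $\mathcal T$ is empty.

**Lemma 1.** *Suppose that the community of each extraction contains at least $\gamma$ times as many triangles of $\mathcal T$ as that extraction deletes. Then the output has share at least $\gamma/2$.*

*Proof.* Let $w_0$ denote the initial weights. Charge each violation of (3) to its vertex $x$. A vertex is charged at most $\deg x$ times, each time for at most $\sqrt{\varepsilon w_0(x)}$ triangles. By Cauchy–Schwarz and (2), all cleaning steps together delete at most

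$$\sum_x\deg x\,\sqrt{\varepsilon w_0(x)}\le\sqrt{\varepsilon\,Q\cdot6|\mathcal T_0|}\le\frac{|\mathcal T_0|}2$$

triangles. The extractions delete the rest. ∎

Suppose now that $\mathcal T$ is clean. Summing (3) over $y$ gives $w(x)\ge\varepsilon d(x)^2$. Therefore

$$\varepsilon d(x)^2\le w(x)\le d(x)^2,\qquad d(y)\ge t(xy)\ge\varepsilon d(x)\quad\text{for }y\in N(x).\tag{4}$$

The second statement is symmetric in $x$ and $y$, so every vertex $v$ satisfies

$$w(N(v))\le\varepsilon^{-2}d(v)^3.\tag{5}$$

**Lemma 2.** *Let $\mathcal T$ be clean, and let $C$ be a community with vertex set $S$. Suppose that every vertex of $S$ is within $R$ steps of $v$ along edges of triangles of $\mathcal T$. If $w(S)\le L\,d(v)^3$ and $t(C)\ge w(S)/L$, then $C$ has density at least $(\varepsilon^{2R+1}/L)^3$.*

*Proof.* Put $\eta=\varepsilon^{2R+1}/L$. By (4), each $x\in S$ has $w(x)\ge\varepsilon^{2R+1}d(v)^2$. The first hypothesis then gives $d(v)\ge\eta|S|$. The second gives $t(C)\ge\eta\,d(v)^2|S|\ge\eta^3|S|^3$. ∎

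A *bundle* is a triple $(A,B,F)$, where $A$ and $B$ are vertex sets, not necessarily disjoint, and $F$ is a nonempty set of ordered pairs $(x,y)\in A\times B$ with $y\in N(x)$. Its parameters are

$$M=\sum_{(x,y)\in F}t(xy),\qquad\alpha=\frac M{w(A)},\qquad\beta=\frac M{w(B)}.$$

Both $\alpha$ and $\beta$ are at most $1$.

For a vertex $z$, let $D(z)$ count the pairs $(x,y)\in F$ with $xyz\in\mathcal T$, so that $\sum_zD(z)=M$. Let $X_z$ and $Y_z$ be the sets of first and second coordinates of these pairs, and put

$$\xi_z=\sum_{x\in X_z}t(xz),\qquad\zeta_z=\sum_{y\in Y_z}t(yz).$$

Since $D(z)\le|X_z||Y_z|$, inequality (3) at $z$ gives

$$\xi_z\,\zeta_z\ge\varepsilon\,D(z)\,w(z).\tag{6}$$

The *initial bundle* at a vertex $v$ has $A=B=N(v)$ and $F=\{(x,y):vxy\in\mathcal T\}$. Each $x\in N(v)$ is the first coordinate of $t(vx)$ pairs. By (3) at $x$, these pairs contribute at least $\varepsilon w(x)$ to $M$. Hence the initial bundle satisfies

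$$\alpha=\beta\ge\varepsilon,\qquad w(v)=|F|\le M\le w(N(v)).\tag{7}$$

## B. Proof of Theorem 1

Let $\mathcal T$ be clean and nonempty, and put

$$\Lambda=10^{-6}\,\varepsilon^{7/3+1/r}.$$

Given a bundle, call $z$ *heavy* if $D(z)\ge\Lambda w(z)$. Call the bundle *closed* if the sum of $D(z)$ over its heavy vertices is at least $M/2$.

**Lemma 3.** *If $(A,B,F)$ is not closed, then there are a set $Z$ of vertices with $D(z)>0$ and two bundles $(A,Z,F_1)$ and $(B,Z,F_2)$ whose parameters satisfy*

$$w(Z)\ge\frac M{14\Lambda},\tag{8}$$

$$\max\{\alpha_1^2\beta_1,\ \alpha_2^2\beta_2\}\ge\frac{\alpha\beta}{392}\sqrt{\frac{\varepsilon^3}\Lambda},\tag{9}$$

$$\alpha_2\beta_2\ge\frac{\alpha^2\beta}{5488}\cdot\frac{\varepsilon^2}\Lambda.\tag{10}$$

*Proof.* For $i\ge0$, let

$$Z_i=\{z:\ 2^{-i-1}\Lambda\le D(z)/w(z)<2^{-i}\Lambda\}.$$

The sum of $D(z)$ over all these sets exceeds $M/2$. Since $\sum_{i\ge0}2^{-i/4}<7$, some $i$ satisfies

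$$m:=\sum_{z\in Z_i}D(z)\ge2^{-i/4}\,\frac M{14}.$$

Take $Z=Z_i$ and $\theta=2^{-i}\Lambda$. Then

$$\frac m\theta\le w(Z)\le\frac{2m}\theta,\qquad\frac{m^k}\theta\ge\frac{M^k}{14^k\Lambda}\quad(1\le k\le4).\tag{11}$$

The case $k=1$ proves (8).

Define $F_1=\{(x,z):z\in Z,\ x\in X_z\}$ and $F_2=\{(y,z):z\in Z,\ y\in Y_z\}$. Their weights are $M_1=\sum_{z\in Z}\xi_z$ and $M_2=\sum_{z\in Z}\zeta_z$. On $Z$, inequality (6) gives $\xi_z\zeta_z\ge\varepsilon D(z)^2/\theta$. By Cauchy–Schwarz,

$$M_1M_2\ge\Big(\sum_{z\in Z}\sqrt{\xi_z\zeta_z}\Big)^2\ge\frac{\varepsilon m^2}\theta.\tag{12}$$

From (11) and (12),

$$(\alpha_1^2\beta_1)(\alpha_2^2\beta_2)=\frac{(M_1M_2)^3}{w(A)^2w(B)^2w(Z)^2}\ge\frac{\varepsilon^3m^4}{4\theta\,w(A)^2w(B)^2}\ge\frac{\varepsilon^3(\alpha\beta)^2}{4\cdot14^4\,\Lambda}.$$

Taking square roots proves (9).

Finally, $M_1\le w(A)$, so (12) gives $M_2\ge\varepsilon m^2/(\theta\,w(A))$. Therefore

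$$\alpha_2\beta_2=\frac{M_2^2}{w(B)\,w(Z)}\ge\frac{\varepsilon^2m^3}{2\theta\,w(A)^2w(B)}\ge\frac{\varepsilon^2\alpha^2\beta}{2\cdot14^3\,\Lambda},$$

which is (10). ∎

**Growing the strip.** We build bundles numbered $0,1,2,\dots$ and stop at the first closed one. Write $A_j,B_j$ for the two vertex sets of bundle $j$. Bundle $0$ is the initial bundle at any vertex $v$. If bundle $j$ is not closed, apply Lemma 3 and continue as follows.

- If $j$ is even, take the new bundle with the larger value of $\alpha^2\beta$.
- If $j$ is odd, take the second new bundle.

Put $g=\varepsilon^{7/2}\Lambda^{-3/2}=10^9\varepsilon^{-3/(2r)}$. By (9) and (10), passing from one even index to the next multiplies $\alpha\beta$ by at least

$$\frac g{392\cdot5488}\ge\varepsilon^{-3/(2r)}.$$

Bundle $0$ has $\alpha\beta\ge\varepsilon^2$ by (7). A bundle of index $4r$ would have $\alpha\beta\ge\varepsilon^{-1}>1$, which is impossible. So the process stops at a closed bundle of index $k\le4r-1$.

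**Weights of the layers.** Every even bundle has $\beta\ge\alpha\beta\ge\varepsilon^2\ge28\Lambda$. By (9), every odd bundle has $\beta\ge\alpha^2\beta\ge g\Lambda/392\ge28\Lambda$. Thus (8) gives

$$w(B_{j+1})\ge2\,w(B_j).\tag{13}$$

The set $A_{j+1}$ is one of $B_0,\dots,B_j$, so bundle $j+1$ has weight at most $w(B_j)$. Its parameter $\beta$ is at least $\Lambda$, and hence

$$w(B_{j+1})\le w(B_j)/\Lambda.\tag{14}$$

**The community.** Let $M$ be the weight of bundle $k$, and let $H$ be its set of heavy vertices. Output the subgraph induced by

$$S=\{v\}\cup B_0\cup\dots\cup B_k\cup H,$$

and delete from $\mathcal T$ all triangles that meet $S$. Later communities are then disjoint from $S$.

Every vertex of $B_{j+1}$ has a neighbor in $B_j$, and every vertex of $H$ has one in $B_k$. The edges involved belong to triangles of $\mathcal T$. So all of $S$ is within $k+2\le4r+1$ steps of $v$, inside $S$.

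By (7) and (13), the set $\{v\}\cup B_0\cup\dots\cup B_k$ has weight at most $3w(B_k)\le M/\Lambda$. Also $w(H)\le M/\Lambda$. Thus $w(S)\le2M/\Lambda$.

Since bundle $k$ is closed, at least $M/2$ ordered triples in $S$ form triangles of $\mathcal T$. Hence $S$ contains at least

$$\frac M{12}\ge\frac{\Lambda\,w(S)}{24}\tag{15}$$

such triangles, while at most $w(S)/2$ are deleted. Lemma 1 gives a share of at least $\Lambda/24\ge c\,\tau^{7/3+1/r}$.

For the density, (5) and (14) give

$$w(S)\le2w(B_k)/\Lambda\le2\Lambda^{-4r}\varepsilon^{-2}d(v)^3.$$

Together with (15), this allows $L=\varepsilon^{-O(r)}$ in Lemma 2. The density is at least $\varepsilon^{O(r)}$, and $\varepsilon\ge(\tau/2)^9$. ∎

## C. Proof of Theorem 2

Let $\mathcal T$ be clean and nonempty. Take the initial bundle at any vertex $v$, and put

$$Z=\{z:\ D(z)\ge\varepsilon^3w(z)/4\}.$$

The set $F$ is symmetric, so $\xi_z=\zeta_z$. For $z\notin Z$, inequality (6) then gives $\xi_z\ge2D(z)/\varepsilon$. By (7), $\sum_z\xi_z\le w(N(v))\le M/\varepsilon$. It follows that $\sum_{z\notin Z}D(z)\le M/2$.

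Let $C$ be the union of the triangles $xyz\in\mathcal T$ with $(x,y)\in F$ and $z\in Z$. It contains at least $M/12$ triangles of $\mathcal T$. Since $D(v)=w(v)$, we have $v\in Z$. So $C$ contains all edges from $v$ to $N(v)$ and has radius at most $2$.

Output $C$, with core $N(v)$, and delete all triangles that meet the core. Every edge of $C$ has an end in the core, so no later community uses it. At most $w(N(v))/2\le M/(2\varepsilon)$ triangles are deleted. Lemma 1 with $\gamma=\varepsilon/6$ gives a share of at least $\varepsilon/12=\tau/3456$.

The vertex set $S$ of $C$ lies in $N(v)\cup Z$. By (5) and (7),

$$w(S)\le\frac M\varepsilon+\frac{4M}{\varepsilon^3}\le\frac{5M}{\varepsilon^3}\le\frac{5\,d(v)^3}{\varepsilon^5}.$$

Lemma 2 applies with $R=2$ and $L=60\varepsilon^{-5}$, and gives density $\varepsilon^{O(1)}$. ∎

## D. Proofs of Theorem 3 and Corollary 1

Let $\mathcal B$ be the graph of the Bruhat–Tits building of $\mathrm{PGL}_3(\mathbb F_q((X)))$, and put $k=q^2+q+1$. We use three published facts.

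1. Every vertex of $\mathcal B$ has $2k$ neighbors, and every edge lies in $q+1$ triangles. The complex formed by the cliques of $\mathcal B$ is two-dimensional and contractible [10, 12].
2. The adjacency operator of $\mathcal B$ on $\ell^2$ is the sum of two Hecke operators, each of norm $3q$ [11].
3. Some subgroup $\Gamma$ of $\mathrm{PGL}_3(\mathbb F_q((X)))$ acts simply transitively on the vertices of $\mathcal B$ [12].

*Proof of Theorem 3.* Let $C$ be a finite subgraph of $\mathcal B$. By Fact 1, the complex has no nonzero 2-cycle. The boundaries of the triangles of $C$ are therefore linearly independent in the space spanned by its edges, so $t(C)\le|E(C)|$. Applying Fact 2 to the indicator of $V(C)$ gives $2|E(C)|\le6q|C|$. Hence

$$t(C)\le|E(C)|\le3q\,|C|.\tag{16}$$

The group $\Gamma$ is finitely generated and linear, so it is residually finite by Malcev's theorem. Only finitely many of its elements move a given vertex by at most $K$. Choose a normal subgroup $\Gamma_0$ of finite index that contains none of them except the identity. By normality and transitivity, every nontrivial element of $\Gamma_0$ moves every vertex by more than $K$.

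Let $G=\Gamma_0\backslash\mathcal B$. This is a finite simple graph, and its closed walks of length at most $K$ lift to closed walks of $\mathcal B$. So $G$ has degree $2k$, each vertex lies in $k(q+1)$ triangles, and

$$\tau=\frac{q+1}{2q^2+2q+1},\qquad T=\frac{nk(q+1)}3=\frac{(q+1)|E|}3.$$

The stated bounds on $\tau$ follow. A connected subgraph of $G$ with at most $K$ vertices lifts isomorphically to $\mathcal B$, and so satisfies (16).

(i) A disjoint family holds at most $3qn$ triangles. Its share is at most $9/q^2\le81\tau^2$.

(ii) An edge-disjoint family holds at most $|E|$ triangles. Its share is at most $3/(q+1)\le6\tau$.

(iii) Consider a part with at most $K$ vertices, and apply (16) to its components. The left factor of (1) has average at most $9q/(k(q+1))\le9/q^2$ on this part. In a larger part, the right factor is at most $2k/K\le9/q^2$. Neither factor exceeds $1$, so the partition has $WCC$ at most $9/q^2\le81\tau^2$. ∎

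*Proof of Corollary 1.* While at least $T/100$ triangles are uncovered, take them as $\mathcal T_0$ and apply Appendix B or Appendix C with $\tau/100$ in place of $\tau$. With logarithmic $r$, a round of Appendix B covers $\Omega(\tau^{7/3})T$ new triangles and uses each vertex at most once. A round of Appendix C covers $\Omega(\tau)T$ new triangles and uses each edge at most once. This proves (i) and (ii).

In the graphs of Theorem 3, inequality (16) forces $\sum_C|C|\ge0.99\,T/(3q)=\Omega(q^2n)$ and $\sum_C|E(C)|\ge0.99\,T=\Omega(q|E|)$. ∎

## E. Proof of Theorem 4

Order the vertices by degree, breaking ties by their labels. The community of an edge $uv$ contains $u$ and $v$ and otherwise only their neighbors. It has radius at most $2$ and at most $\deg u+\deg v$ vertices.

**(i)** Each vertex $u$ proposes each incident edge with probability $(\deg u)^{-2}$, using geometric jumps. It keeps a proposal if it is the later end of the edge, and draws the rank uniformly from $[0,(\deg u)^{-2}]$. This generates the active edges in expected constant time per vertex. Steps 2 and 3 scan the two neighborhoods of each active edge. The expected cost of these scans is of order

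$$\sum_{uv\in E}\frac{\deg u+\deg v}{\max(\deg u,\deg v)^2}\le\sum_{uv\in E}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)\le n.$$

The other two parts rest on one estimate.

**Lemma 4.** *Let $H$ be a subgraph of the neighborhood of $x$, with $e$ edges and at most $k$ vertices. Suppose that $x$ and all vertices of $H$ have degree at most $s$ in $G$. Count the edges $yz$ of $H$ for which $xyz$ lies in a community of size at most $2s$. Their expected number is at least $4e^4/(75k^4s^2)$.*

*Proof.* Let $y,v,u,z$ be a closed walk of length four in $H$. The edge $uv$ reaches all of $x,y,z,u,v$. Condition on its rank being $p\le1/(25s^2)$, so that it is active.

At any vertex $b$, the expected number of other active edges of rank below $p$ is at most

$$\deg b\cdot\min\{p,(\deg b)^{-2}\}\le\sqrt p.$$

An edge that reaches one of $x,y,z,u,v$ has an end among their at most $5s$ neighbors. So all these vertices pick $uv$ with probability at least

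$$\int_0^{1/(25s^2)}\big(1-5s\sqrt p\big)\,dp=\frac1{75s^2}.$$

The largest eigenvalue of $H$ is at least $2e/k$, so $H$ has at least $(2e/k)^4$ closed walks of length four. Each pair $(yz,uv)$ arises from at most four of them. For fixed $yz$, the events for different edges $uv$ are disjoint. Summing proves the lemma. ∎

**(ii)** Let $e(x)$ count the triangles whose last vertex is $x$. Apply Lemma 4 to the earlier neighbors of $x$, with $k=s=\deg x$. By Hölder's inequality and (2), the expected number of triangles inside communities is at least

$$\frac4{75}\sum_{x:\ \deg x\ge2}\frac{e(x)^4}{(\deg x)^6}\ge\frac4{75}\cdot\frac{T^4}{Q^3}\ge\frac{\tau^3T}{32400}.$$

Over the communities that contain a triangle, the expected sum of $|C|^3$ is at most $8\sum\max(\deg u,\deg v)\le8Q$, where the sum runs over edges with an end of degree at least $2$. Communities of density below $10^{-7}\tau^4$ therefore hold at most $96\cdot10^{-7}\tau^3T$ triangles in expectation. This is less than half of the bound above.

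**(iii)** Put $t=t(x,V)$, $s=s(x)$ and $k=vt(x,V)\le\deg x$. Let $H$ consist of the edges opposite to $x$ in its triangles with all degrees at most $s$. Then $H$ has at least $t/2$ edges and at most $k$ vertices. In a community of size at most $2s$, the right factor of (1) is at least $k/(3s)$. By Lemma 4,

$$\mathbb E\,WCC(x,S)\ge\frac1t\cdot\frac k{3s}\cdot\frac{4(t/2)^4}{75k^4s^2}=\frac1{900}\Big(\frac t{ks}\Big)^3\ge\frac1{900}\Big(\frac t{s\deg x}\Big)^3.$$

In a $d$-regular graph, the average of $t(x,V)$ is $\tau\binom d2\ge\tau d^2/4$. Convexity of the cube gives the last assertion. ∎
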